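\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cl}{\mathrm{Cl}}

\title{A Short Proof of Differentially Private\\ Language Generation in the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrotra, Velegkas, Yu, and Zhou showed that every countable collection of languages can be generated in the limit with pure differential privacy under continual release. We give a half-page proof of this theorem. The generator cuts the stream into blocks and draws one ticket per block from an urn. The urn holds the membership patterns of the block's strings, together with a few dummy copies of every pattern. Privacy follows from $1+\eps\le e^\eps$, and correctness from counting tickets and the Borel--Cantelli lemma.

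The proof also allows each input string to repeat any finite number of times. If repetitions are unrestricted, we show that private generation can be impossible for two languages, and that the same generator succeeds on every countable collection on which any private generator does.
\end{abstract}

\section{Introduction}

A generator trained on sensitive text should produce valid new text while revealing little about any one training example. The first requirement is formalized by \emph{language generation in the limit} \cite{KM24}. An adversary lists the strings of an unknown language $K$ from a known collection $\cL=\{L_1,L_2,\dots\}$. The generator answers each string with one of its own, and all but finitely many answers must be strings of $K$ that it has not yet been shown. The second requirement is formalized by \emph{differential privacy} (DP) \cite{DMNS06} under \emph{continual release} \cite{DNPR10,CSS11}, which limits the influence of one input on the whole infinite sequence of answers.

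Mehrotra, Velegkas, Yu, and Zhou \cite[Theorem 1.1]{MVYZ26} proved that the two requirements are compatible for every countable collection. Their algorithm repeatedly counts the inputs that each language misses, perturbs the counts with Laplace noise, and uses them to maintain a changing priority order on the languages. The analysis has to control the accumulated privacy loss, the noise, and the long-run behavior of this order. This suggests a question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Q:} \emph{Can one generate privately without estimating how well each language fits the data?}}}
\end{center}

\subsection{Our Contributions}

We show that one randomly chosen example per block of the stream is enough. Call a stream \emph{finitely repeating} if no string occurs in it infinitely often.

\begin{theorem}[Private Generation]\label{thm:main}
Let $\eps>0$ and let $\cL$ be a countable collection. Algorithm~\ref{alg:urn} is $\eps$-DP under continual release. For every $K\in\cL$ and every finitely repeating enumeration of $K$, it generates from $K$ in the limit with probability $1$.
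\end{theorem}

The proof is in Section~\ref{sec:proof}, and the only result it invokes is the first Borel--Cantelli lemma. It needs no Laplace or exponential mechanism, no splitting of the privacy budget, no tail bound, and no priorities. The algorithm uses the same oracles as that of \cite{MVYZ26}, and it also achieves non-uniform generation (Remark~\ref{rem:nonuniform}).

\paragraph{Repetitions.}
The theorem of \cite{MVYZ26} is proved for enumerations without duplicates: the last display of its proof counts $t$ inputs as $t$ distinct strings, and Appendix~C.3 of that paper states this convention. Theorem~\ref{thm:main} contains that result. Footnote~1 of the same paper, however, permits arbitrary duplicates. Under that reading the statement is false in general, and our proof covers every collection for which it is true.

\begin{theorem}[Unrestricted Repetitions]\label{thm:rep}
For $\eps>0$ and a countable collection $\cL$, the following are equivalent.
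\begin{enumerate}
\item[(a)] Some $\eps$-DP continual release generator generates in the limit from every $K\in\cL$ on every enumeration of $K$, with arbitrary repetitions.
\item[(b)] Every intersection of finitely many languages of $\cL$ is empty or infinite.
\item[(c)] Algorithm~\ref{alg:urn} is a generator as in (a).
\end{enumerate}
\end{theorem}

For example, (b) fails for the two languages $\{0,2,4,\dots\}$ and $\{0,1,3,5,\dots\}$. Theorem~\ref{thm:rep} only delimits the scope of Theorem~\ref{thm:main} and plays no part in its proof, so we prove it in Appendix~\ref{apx:proofs}.

\subsection{Related Works}

Our proof combines one known idea about generation with one known private sampler. What is new is the observation that together they give the theorem. We prove everything we need about both.

\paragraph{Language generation in the limit.}
Intersecting candidate languages in order, subject to the intersection staying infinite, goes back to Charikar and Pabbaraju \cite{CP25}; see also \cite{KW25,MVYZ25}. The work closest to our utility analysis is the non-private memoryless generator of Kleinberg, Mehrotra, Saberi, and Velegkas \cite[Theorem 1.1]{KMSV26}. They apply this rule to the languages containing a \emph{single} example and show that only finitely many examples mislead it. The exceptional set $F$ in our proof and the finitely repeating condition are taken from their work. From \cite{MVYZ26} we keep the use of infrequent updates, and the device of avoiding seen strings by sampling from a long prefix of an infinite set (their Lemma~4.1).

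\paragraph{Differential privacy.}
Our urn is a form of randomized response \cite{War65} applied to one random record. This sampler is studied by Cheu and Nayak \cite{CN24} and, under the name reveal-or-obscure, by Tasnim, Gilani, Sankar, and Kosut \cite{TGSK25}. Running it on disjoint blocks is an instance of parallel composition \cite{McS09}. Private generation has also been studied in an agnostic statistical model \cite{LHJG26} and with uniform sample bounds under approximate DP \cite{WY26}. Those works address different statements, and we know of no earlier proof of the present one besides \cite{MVYZ26}.

\section{Technical Overview}

Ignore privacy for a moment, and let $K=L_z$. Take one example $x\in K$, and intersect the languages that contain $x$ in index order, stopping just before the intersection becomes finite. If the process gets through index $z$, the result is an infinite subset of $K$. Otherwise $x$ lies in a finite set that is an intersection of some of $L_1,\dots,L_z$. Only finitely many strings $x$ do so \cite{KMSV26}.

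\paragraph{Our approach.}
To run this process up to index $k$, we need only the \emph{pattern} $\{i\le k:x\in L_i\}$, which takes at most $2^k$ values. Almost any example will do, so we may choose one at random from a block of $4^k$ inputs. Before choosing, we add $\lceil1/\eps\rceil$ dummy copies of each pattern. Every pattern is then already present so often that one input changes its probability by a factor of at most $1+\eps$. Yet for fixed $\eps$ the dummies form only an $O(2^{-k})$ fraction of the urn, so almost surely we draw a dummy only finitely many times.

\section{Model and Preliminaries}

\paragraph{Notation.}
The universe $\cX$ is countably infinite and comes with a fixed listing, to which ``the first $n$ strings'' of a set refers. A \emph{language} is an infinite subset of $\cX$. We write $\cL=\{L_1,L_2,\dots\}$, repeating a language if the collection is finite. Let $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. For a finite set $A$ of indices, let $\cl(A)=\bigcap_{i\in A}L_i$, with $\cl(\emptyset)=\cX$.

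\subsection{Language Generation in the Limit}

A \emph{stream} is a sequence $x=(x_1,x_2,\dots)$ in $\cX$, fixed in advance. It \emph{enumerates} $K$ if its set of entries is $K$. Put $S_t=\{x_1,\dots,x_t\}$. A \emph{generator} is a randomized online algorithm that outputs $w_t\in\cX$ after reading $x_1,\dots,x_t$. Its \emph{transcript} is $(w_1,w_2,\dots)$. Like Algorithm~1 of \cite{MVYZ26}, our generator may ask whether a string lies in $L_i$ and whether $\cl(A)$ is infinite.

\begin{definition}[Generation in the Limit \cite{KM24,MVYZ26}]
A generator generates from $K$ in the limit on a given stream if, with probability $1$, we have $w_t\in K\setminus S_t$ for all but finitely many $t$.
\end{definition}

We use the first Borel--Cantelli lemma: if countably many events have probabilities with a finite sum, then almost surely only finitely many of them occur.

\subsection{Differential Privacy and Continual Release}

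Let $P_x$ be the distribution of the infinite transcript on the stream $x$.

\begin{definition}[Continual Release \cite{DNPR10,CSS11}]
A generator is $\eps$-DP under continual release if $P_x(E)\le e^\eps P_{x'}(E)$ for every measurable set $E$ of transcripts and all streams $x,x'$ that differ in one position.
\end{definition}

The streams in this definition need not enumerate any language.

\section{Proof of Theorem~\ref{thm:main} (Private Generation)}\label{sec:proof}

\begin{algorithm}[H]
\caption{One Ticket per Block}\label{alg:urn}
Let $m=\lceil1/\eps\rceil$ and $U_0=\cX$. Cut the rounds into consecutive blocks $B_1,B_2,\dots$ with $|B_k|=4^k$. For $k=1,2,\dots$, using fresh randomness for each choice:
\begin{enumerate}
\item In each round $t\in B_k$, output a uniformly random $w_t$ among the first $t^3$ strings of $U_{k-1}$.
\item Fill a new urn with one \emph{real} ticket labeled $\{i\in[k]:x_t\in L_i\}$ for each $t\in B_k$, and $m$ \emph{dummy} tickets labeled $A$ for each $A\subseteq[k]$. Draw one ticket uniformly, and call its label $A_k$.
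\item Set $U_k=\cl(A_k\cap[j])$ for the largest $j\in\{0,\dots,k\}$ that makes this set infinite.
\end{enumerate}
\end{algorithm}

Since $j=0$ always qualifies in Step~3, the algorithm is well defined on every stream.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy analysis.}
If $c_k(A)$ real tickets in urn $k$ have label $A\subseteq[k]$, then
\[
\Pr[A_k=A]=\frac{c_k(A)+m}{4^k+m2^k}.
\]
Changing one input, say in block $B_k$, relabels at most one ticket in urn $k$ and leaves the other urns alone. The denominator stays the same, and the numerator, which is at least $m$, changes by at most $1$. So each probability $\Pr[A_k=A]$ changes by a factor of at most $1+1/m\le e^\eps$.

The transcript is a fixed function of the labels $A_1,A_2,\dots$ and the uniform positions in $[t^3]$ chosen in Step~1. These variables are independent, and only the distribution of $A_k$ has changed. Conditioning on all the others shows that the probability of any set of transcripts changes by a factor of at most $e^\eps$.

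\medskip\noindent\textbf{Utility analysis.}
Let $K=L_z$, and let $F$ be the union of those sets $\cl(A)$, $A\subseteq[z]$, that are finite. Then $F$ is finite. As the stream is finitely repeating, $N=|\{t:x_t\in F\}|$ is finite too.

Let $k\ge z$, and suppose the ticket drawn from urn $k$ is the real ticket of a round $t$ with $x_t\notin F$. The set $\cl(A_k\cap[z])$ contains $x_t$, so it is infinite by the definition of $F$. Hence Step~3 selects some $j\ge z$. Also $z\in A_k$ because $x_t\in K$, and therefore $U_k\subseteq L_z=K$. The urn contains at most $N+m2^k$ tickets not of this kind. This gives the first of the bounds
\begin{equation}\label{eq:bounds}
\Pr[U_k\not\subseteq K]\le\frac{N+m2^k}{4^k}\quad(k\ge z),
\qquad\qquad
\Pr[w_t\in S_t]\le\frac{1}{t^2}\quad(t\ge1).
\end{equation}
The second holds because $w_t$ is chosen uniformly from $t^3$ strings and $|S_t|\le t$. Both bounds are summable. By Borel--Cantelli, almost surely $U_k\subseteq K$ for all large $k$ and $w_t\notin S_t$ for all large $t$. Since $w_t\in U_{k-1}$ for $t\in B_k$, we get $w_t\in K\setminus S_t$ for all large $t$.
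\end{proof}

\subsection{Non-Uniform Generation Guarantee}

The additional guarantees in Remark~4.2 and Lemma~4.1 of \cite{MVYZ26} can be read off from \eqref{eq:bounds}.

\begin{remark}[Non-Uniform Generation]\label{rem:nonuniform}
On an enumeration without duplicates, $N\le|F|$. For $s\ge z$, sum \eqref{eq:bounds} over $k\ge s$ and $t>4^s$. The probability of any mistake after block $B_s$ is then at most
\[
\Bigl(\tfrac43|F|+1\Bigr)4^{-s}+2m\,2^{-s}.
\]
So, with probability at least $1-\beta$, all outputs are correct after a time that depends on $\eps,\beta,\cL$, and $K$ but not on the enumeration.
\end{remark}

\begin{remark}[Distinct Outputs]
The probability that $w_t$ equals an earlier output is also at most $t/t^3$. Hence, almost surely, the generator eventually stops repeating itself.
\end{remark}

\section{Conclusion}

Private generation from a countable collection needs only the membership pattern of an occasional example, and a few dummy tickets suffice to release that pattern privately. Our argument concerns the generation theorem of \cite{MVYZ26}. It does not address that paper's results on identification or on the sample complexity of finite collections, nor its remarks on noisy inputs and statistical rates. It would be interesting to know whether those admit similarly elementary proofs.

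\begin{thebibliography}{MVYZ26}

\bibitem[CN24]{CN24}
A.~Cheu and D.~Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

\bibitem[CP25]{CP25}
M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. In \emph{COLT}, 2025. arXiv:2411.15364.

\bibitem[CSS11]{CSS11}
T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DNPR10]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Hal50]{Hal50}
P.~R.~Halmos. \emph{Measure Theory}. Van Nostrand, 1950.

\bibitem[KM24]{KM24}
J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024. arXiv:2404.06757.

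\bibitem[KMSV26]{KMSV26}
J.~Kleinberg, A.~Mehrotra, A.~Saberi, and G.~Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

\bibitem[KW25]{KW25}
J.~Kleinberg and F.~Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

\bibitem[LHJG26]{LHJG26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. On the price of privacy for language identification and generation. arXiv:2604.07238, 2026.

\bibitem[McS09]{McS09}
F.~McSherry. Privacy integrated queries: An extensible platform for privacy-preserving data analysis. In \emph{SIGMOD}, 2009.

\bibitem[MVYZ25]{MVYZ25}
A.~Mehrotra, G.~Velegkas, X.~Yu, and F.~Zhou. Language generation with infinite contamination. arXiv preprint, 2025.

\bibitem[MVYZ26]{MVYZ26}
A.~Mehrotra, G.~Velegkas, X.~Yu, and F.~Zhou. Differentially private language generation and identification in the limit. arXiv:2604.08504, 2026. Extended abstract in \emph{COLT}, PMLR 336:5113--5114, 2026.

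\bibitem[TGSK25]{TGSK25}
N.~Tasnim, A.~Gilani, L.~Sankar, and O.~Kosut. Reveal-or-obscure: A differentially private sampling algorithm for discrete distributions. arXiv:2504.14696, 2025.

\bibitem[War65]{War65}
S.~L.~Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\bibitem[WY26]{WY26}
D.~Wang and P.~Ye. Private uniform language generation. arXiv:2611.00797, 2026.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:rep} (Unrestricted Repetitions)}

The impossibility argument edits a stream at widely spaced times, an idea we borrow from the identification lower bound in \cite[Theorem 1.5]{MVYZ26}. It uses a standard fact \cite[\S13, Theorem D]{Hal50}: if $P$ is a probability measure on the $\sigma$-algebra generated by an algebra $\mathcal{A}$, then for every measurable $E$ and every $\eta>0$ there is $C\in\mathcal{A}$ with $P(E\triangle C)\le\eta$. We take $\mathcal{A}$ to be the events determined by finitely many outputs.

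\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The proof of Theorem~\ref{thm:main} uses finite repetition only to ensure that $N<\infty$. Under (b) we have $F=\emptyset$ and $N=0$ on every stream, so (b) implies (c). Clearly (c) implies (a).

Now suppose (b) fails, so that $I=K_1\cap\dots\cap K_r$ is finite and nonempty for some $K_1,\dots,K_r\in\cL$. Fix any $\eps$-DP generator. We construct an enumeration on which it fails with positive probability.

\medskip\noindent\textbf{Step 1: A late edit has little effect.}
Fix a stream $x$, a string $a$, and a measurable set $E$ of transcripts. Let $x'$ be $x$ with its $T$-th entry replaced by $a$. We claim that $P_{x'}(E)\to P_x(E)$ as $T\to\infty$.

Given $\eta>0$, choose $n$ and an event $C$ determined by the first $n$ outputs with $P_x(E\triangle C)\le\eta$. Privacy gives $P_{x'}(E\triangle C)\le e^\eps\eta$. For $T>n$ we have $P_{x'}(C)=P_x(C)$, since the generator is online. Thus $|P_{x'}(E)-P_x(E)|\le(1+e^\eps)\eta$ for all $T>n$, which proves the claim.

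\medskip\noindent\textbf{Step 2: Choosing the target.}
Let $x^0$ be a stream that cycles through $I$ forever. Call round $t$ a \emph{$K$-miss} if $w_t\notin K\setminus I$; this depends on the transcript alone. The sets $K_i\setminus I$ have empty intersection, so every round is a $K_i$-miss for some $i$. Hence there is $K\in\{K_1,\dots,K_r\}$ for which the event $E$ of infinitely many $K$-misses has $P_{x^0}(E)\ge1/r$. Put $p=1/(2r)$ and write $K=\{a_1,a_2,\dots\}$.

\medskip\noindent\textbf{Step 3: Building the enumeration.}
Let $T_0=|I|$. Given a stream $x^{j-1}$ with $P_{x^{j-1}}(E)>p$, obtain $x^j$ from it by writing $a_j$ at a position $T_j>T_{j-1}$ so large that
\begin{enumerate}
\item[(i)] on $x^{j-1}$, with probability greater than $p$, at least $j$ $K$-misses occur before round $T_j$; and
\item[(ii)] $P_{x^j}(E)>p$.
\end{enumerate}
Both conditions hold for all large $T_j$: the first by continuity of measure, and the second by Step~1.

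Let $x^\infty$ be the stream with all these edits. It contains every $a_j$, and its other entries lie in $I\subseteq K$, so it enumerates $K$. It agrees with $x^{j-1}$ before round $T_j$. By (i), for every $j$, the probability on $x^\infty$ of at least $j$ $K$-misses exceeds $p$. Letting $j\to\infty$ gives $P_{x^\infty}(E)\ge p$.

Finally, the first $|I|$ entries were never edited, so $I\subseteq S_t$ for $t\ge|I|$. Every $K$-miss from then on therefore has $w_t\notin K\setminus S_t$. The generator makes infinitely many mistakes with probability at least $p$, so (a) fails.
\end{proof}

\end{document}
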